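\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dx}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Relative investors with linear price impact: a short proof]{A short proof of the Nash equilibrium formulas for relative investors with linear price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of B\"auerle and G\"oll on the constant Nash equilibrium of $n$ competing investors whose average position shifts the drift of a stock. Dynamic programming is replaced by one elementary inequality and one It\^o computation, which cover exponential, power and logarithmic utility together. We also determine for which parameters all pathwise square-integrable deviations may be admitted. For the other parameters, doubling strategies refute the existence statement as printed, and we prove it under the usual uniform integrability condition.
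\end{abstract}

\maketitle

{\small
\noindent\textsc{Key words:} Nash equilibrium; Relative performance; Price impact; Admissible strategies

\noindent\textsc{JEL subject classifications:} C73, G11
}

\section{Introduction}

In this paper, we return to the portfolio game of B\"auerle and G\"oll \cite{BG}. Each of $n$ agents compares her terminal wealth with that of her competitors, and the drift of the stock is an affine function of their average investment. The main result of \cite{BG}, Theorem 3.3 there, decides when a constant Nash equilibrium exists under CARA utility and gives a formula for it. Theorem 5.1 there is its CRRA counterpart. We derive both from a single short lemma.

Two lines of earlier work are relevant. The first concerns relative performance, modeled multiplicatively in \cite{BM} and additively in \cite{ET}. Lacker and Zariphopoulou \cite{LZ} find constant equilibria by solving a Hamilton--Jacobi--Bellman (HJB) equation for each best response and then aggregating the resulting linear equations. The proof in \cite{BG} has the same plan. It reduces the CARA game to an auxiliary control problem, solves the HJB equation by an ansatz, and appeals to a verification theorem and to the Bellman principle. The CRRA game is then treated separately, through an HJB equation in two state variables. Of these steps we keep only the final aggregation.

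The second line concerns large investors whose holdings enter the price dynamics, as in \cite{CM,CC,KK}. Several arguments without HJB equations are known here. A change of measure that depends on the strategy reduces CARA problems to deterministic ones in \cite{SST}, and \cite[Proposition 4.2]{BG} applies this device to bounded strategies under sublinear impact. The martingale optimality principle of \cite{HIM} is used for a related price impact game in \cite{HSZ}. Closest to our argument is the work of Anthropelos, Robertson and Spiliopoulos \cite{ARS}. In a market maker model, they show that an exponential of the large investor's gains is a wealth process in a market without impact, an observation which they trace to earlier theses.

We apply such a transformation to the gain from a unilateral deviation, with an exponent of either sign. We combine it with the classical method of bounding a utility difference by marginal utility times a gain \cite{KLS,CH}. What makes the combination short is that the transformations and all the utility functions of \cite{BG} belong to one ordered family,
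\[
u_r(y)=\int_0^y e^{-rz}\,\dx z,\qquad r\in\R .
\]
The standing assumption of \cite{BG} says precisely that the utility lies below the transformation. No value function, verification theorem or change of measure is needed.

One correction to the statements is unavoidable. In \cite{BG}, an agent may deviate to any pathwise square-integrable strategy. We prove the theorems for this entire class when the impact parameter satisfies $\alpha<0$ (CARA) or $2\alpha<n\sigma^2$ (CRRA). For all other $\alpha$, the class contains doubling strategies which rule out every constant equilibrium. There we prove the theorems under the uniform integrability condition of \cite{HIM}, which is implicit in a verification argument (Remark \ref{rem:adm}).

Section \ref{sec:market} fixes the model. Section \ref{sec:cara} contains the lemma and the proof of the main theorem, followed by the doubling example, on which the proof does not depend. Section \ref{sec:crra} deduces the CRRA theorem.

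\section{Price impact market}\label{sec:market}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\PP)$ which satisfies the usual conditions and carries an $(\mathcal F_t)$-Brownian motion $W$. We write $\A$ for the set of real-valued progressively measurable processes $\pi$ with $\int_0^T\pi_t^2\,\dx t<\infty$ almost surely. The bond price is $1$. If the agents choose $\pi^1,\dots,\pi^n\in\A$, the stock price follows
\[
\dx S_t=S_t\big((\mu+\alpha\bar\pi_t)\,\dx t+\sigma\,\dx W_t\big),\qquad \bar\pi_t=\frac1n\sum_{j=1}^n\pi^j_t,
\]
with constants $\mu>0$, $\sigma>0$ and $\alpha\in\R$. Agent $i$ has initial capital $x_0^i$, risk tolerance $\delta_i>0$ and competition weight $\theta_i\in[0,1]$. As in \cite{BG}, we assume throughout that
\begin{equation}\label{eq:standing}
n\sigma^2-2\delta_i\alpha>0,\qquad i=1,\dots,n.
\end{equation}
Since $n\sigma^2>0$, this also gives $n\sigma^2-\delta_i\alpha>0$.

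Constant strategies are deterministic and are identified with real numbers. A process is \emph{of class (D)} if its values at the stopping times $\tau\le T$ form a uniformly integrable family.

\section{Optimization under CARA utility}\label{sec:cara}

Here $\pi^j$ is the amount held in the stock, so the wealth of agent $j$ satisfies $\dx X^j_t=\pi^j_t\,\dx S_t/S_t$ with $X^j_0=x_0^j$. Agent $i$ maximizes
\begin{equation}\label{eq:cara}
J_i=\E\big[-\exp(-Y^i_T/\delta_i)\big],\qquad\text{where}\quad Y^i=X^i-\frac{\theta_i}{n}\sum_{j\ne i}X^j .
\end{equation}

\begin{definition}\label{def:nash}
Let the agents $j\neq i$ use constant strategies. If $\alpha<0$, every $\pi^i\in\A$ is \emph{admissible}. If $\alpha\ge0$, a strategy $\pi^i\in\A$ is \emph{admissible} if $\exp(-Y^i/\delta_i)$ is of class (D). A vector $p\in\R^n$ is a \emph{constant Nash equilibrium} if no agent $i$ can increase $J_i$ by replacing $p_i$ with an admissible strategy.
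\end{definition}

Bounded strategies, and in particular constants, are always admissible. Indeed, $Y^i$ then has bounded drift and volatility, so $\sup_t|Y^i_t|$ has exponential moments of all orders.

\subsection{Solution}

We have $u_r(y)=(1-e^{-ry})/r$ for $r\ne0$, and $u_0(y)=y$. The integral defining $u_r(y)$ is decreasing in $r$, for either sign of $y$. Hence, for $c<r$ and all $x,y\in\R$,
\begin{equation}\label{eq:key}
u_r(y+x)-u_r(y)=e^{-ry}u_r(x)\le e^{-ry}u_c(x).
\end{equation}
In the following lemma, $Y^0$ stands for an agent's performance under a constant profile, and $D$ for what she gains by adding $h$ to her strategy.

\begin{lemma}\label{lem}
Let $y,\beta,\varphi,\nu\in\R$ and $c<r$. For $h\in\A$ put
\begin{equation}\label{eq:form}
Y^h_t=y+\beta t+\sigma\varphi W_t+D_t,\qquad
D_t=\int_0^t h_s\Big(\big(\nu+\tfrac12c\sigma^2h_s\big)\,\dx s+\sigma\,\dx W_s\Big),
\end{equation}
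and consider the inequality
\begin{equation}\label{eq:opt}
\E\,u_r(Y_T^h)\le \E\,u_r(Y_T^0).
\end{equation}
\begin{itemize}
\item[a)] If \eqref{eq:opt} holds for all constant $h$, then $\nu=r\sigma^2\varphi$.
\item[b)] Let $\nu=r\sigma^2\varphi$. If $c<0$, then \eqref{eq:opt} holds for all $h\in\A$. If $c\ge0$, it holds for all $h\in\A$ such that $e^{-rY^h}$ is of class (D).
\end{itemize}
\end{lemma}

\begin{proof}
a) For constant $h$ the variable $Y_T^h$ is Gaussian, so $\E\,u_r(Y_T^h)$ is the value of the strictly increasing function $u_r$ at
\[
\E Y^h_T-\tfrac r2\operatorname{Var}Y^h_T=\text{const}+T\Big((\nu-r\sigma^2\varphi)h-\tfrac12(r-c)\sigma^2h^2\Big).
\]
This can be maximal at $h=0$ only if the linear term vanishes.

b) Put $\lambda=\nu/\sigma=r\sigma\varphi$ and $Z_t=\exp(-\lambda W_t-\lambda^2t/2)$. Then $e^{-rY_t^0}=\kappa_tZ_t$ for a deterministic continuous function $\kappa>0$. With $N=Z\,u_c(D)$, inequality \eqref{eq:key} gives
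\[
u_r(Y^h_T)\le u_r(Y^0_T)+\kappa_TN_T .
\]
It is therefore enough to show that $N_T$ is integrable and $\E N_T\le0$.

Since $u_c''=-cu_c'$, the It\^o correction cancels the quadratic drift of $D$, and
\[
\dx u_c(D_t)=\sigma h_te^{-cD_t}(\lambda\,\dx t+\dx W_t).
\]
As $\dx Z_t=-\lambda Z_t\,\dx W_t$, the product rule yields $\dx N_t=Z_t\big(\sigma h_te^{-cD_t}-\lambda u_c(D_t)\big)\dx W_t$. So $N$ is a local martingale with $N_0=0$. If $c<0$, then $u_c\ge1/c$, and hence $N\ge Z/c$, where $Z$ is a martingale. If $c\ge0$, then $r>0$ and
\[
N\ge Z\,u_r(D)\ge-\frac{Ze^{-rD}}{r}=-\frac{e^{-rY^h}}{r\kappa}.
\]
In both cases $N^-$ is of class (D). Along a localizing sequence $(\tau_k)$ we thus have $\E N_{\tau_k}^+=\E N_{\tau_k}^-\to\E N_T^-<\infty$, and Fatou's lemma gives $\E N_T^+\le\E N_T^-$.
\end{proof}

The main theorem \cite[Theorem 3.3]{BG} now reduces to a linear equation.

\begin{theorem}\label{thm:cara}
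Assume \eqref{eq:standing} and put
\[
a_i=\frac{n}{n+\theta_i}\,\frac{n\delta_i\mu}{n\sigma^2-\delta_i\alpha},\qquad
b_i=\frac{\theta_i}{n+\theta_i}+\frac{n\alpha\delta_i}{(n+\theta_i)(n\sigma^2-\delta_i\alpha)} .
\]
If $\sum_jb_j\ne1$, the game \eqref{eq:cara} has exactly one constant Nash equilibrium, namely
\begin{equation}\label{eq:formula}
\pi^{i,*}=a_i+b_i\,\frac{\sum_{j}a_j}{1-\sum_{j}b_j},\qquad i=1,\dots,n.
\end{equation}
If $\sum_jb_j=1$, it has none.
\end{theorem}

\begin{proof}
For $p\in\R^n$ write
\begin{equation}\label{eq:notation}
q=\sum_{j=1}^np_j,\qquad m=\mu+\frac{\alpha q}{n},\qquad
\varphi_i=p_i-\frac{\theta_i}{n}\sum_{j\ne i}p_j=\frac{(n+\theta_i)p_i-\theta_iq}{n}.
\end{equation}
If agent $i$ alone changes her strategy, to $p_i+h$ with $h\in\A$, then
\begin{equation}\label{eq:dY}
\dx Y^i_t=(\varphi_i+h_t)\Big(\big(m+\tfrac\alpha nh_t\big)\,\dx t+\sigma\,\dx W_t\Big).
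\end{equation}
This has the form \eqref{eq:form} with $\varphi=\varphi_i$, $\nu=m+\alpha\varphi_i/n$ and $c=2\alpha/(n\sigma^2)$. Her utility function is $ru_r-1$ with $r=1/\delta_i$, and $c<r$ is assumption \eqref{eq:standing}. By Lemma \ref{lem}, $p$ is an equilibrium if and only if $\nu=r\sigma^2\varphi$ for each agent, that is,
\[
\varphi_i=\frac{n\delta_i}{n\sigma^2-\delta_i\alpha}\,m,\qquad i=1,\dots,n.
\]
By \eqref{eq:notation}, these equations read
\begin{equation}\label{eq:linear}
p_i=a_i+b_iq,\qquad i=1,\dots,n.
\end{equation}
Their sum is $(1-\sum_jb_j)\,q=\sum_ja_j$. If $\sum_jb_j\ne1$, this determines $q$ and forces \eqref{eq:formula}, which does solve \eqref{eq:linear}. If $\sum_jb_j=1$, there is no solution, because every $a_j$ is positive.
\end{proof}

\begin{remark}
Uniqueness and nonexistence were obtained from constant deviations alone. Theorem \ref{thm:cara} therefore remains true for every smaller class of admissible strategies that contains the constants.
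\end{remark}

\subsection{Influence of the parameter $\alpha$ on admissibility}

It remains to justify the case distinction in Definition \ref{def:nash}. We use a version of the classical doubling strategy \cite{Du,HK}.

\begin{proposition}\label{prop:doubling}
Let $c\ge0$ and $\nu\in\R$. There is an $h\in\A$ for which the process $D$ in \eqref{eq:form} satisfies $D_T=1$ almost surely. If $c>0$, then $h$ can be chosen with $\E\int_0^Th_t^2\,\dx t<\infty$.
\end{proposition}

\begin{proof}
Under a measure equivalent to $\PP$, the process $B_t=W_t+\nu t/\sigma$ is a Brownian motion on $[0,T]$. Let $g_t=1/(T-t)$ for $t<T$. The quadratic variation of $\int_0^tg_s\,\dx B_s$ tends to infinity as $t\uparrow T$, so this integral is almost surely unbounded above. Since $c\ge0$, the process
\[
\sigma\int_0^tg_s\,\dx B_s+\tfrac12c\sigma^2\int_0^tg_s^2\,\dx s
\]
reaches $1$ almost surely, for the first time at some $\tau<T$. Then $h=g\mathbf 1_{[0,\tau)}$ belongs to $\A$ and gives $D\le 1$ and $D_T=1$.

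If $c>0$, we have $\nu h\ge-c\sigma^2h^2/4-\nu^2/(c\sigma^2)$. For $t<T$ the process $h$ is bounded on $[0,t]$, so
\[
1\ge\E D_t\ge\frac{c\sigma^2}{4}\,\E\int_0^th_s^2\,\dx s-\frac{\nu^2T}{c\sigma^2}.
\]
Letting $t\uparrow T$ proves the last claim.
\end{proof}

Suppose that $\alpha\ge0$ and that all of $\A$ is allowed. By \eqref{eq:dY} and Proposition \ref{prop:doubling}, each agent can raise $Y_T^i$ by $1$ with certainty, starting from any constant profile. Hence no constant equilibrium exists, and the existence assertion of \cite[Theorem 3.3]{BG} fails when read literally. For $\alpha>0$, it fails even if deviations must lie in $L^2(\PP\otimes\dx t)$.

\begin{remark}\label{rem:adm}
Definition \ref{def:nash} excludes no strategy that the verification argument covers. The value function in \cite{BG} is $v(t,y)=-f(t)e^{-y/\delta_i}$ with $f>0$ continuous, and verification consists in showing that $v(t,Y^i_t)$ is a supermartingale. Whenever this is the case,
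\[
0\le-v(\tau,Y^i_\tau)\le\E\big[e^{-Y^i_T/\delta_i}\,\big|\,\mathcal F_\tau\big]
\]
for all stopping times $\tau\le T$, and the right-hand side is integrable. Thus $\exp(-Y^i/\delta_i)$ is of class (D).
\end{remark}

\section{Optimization under CRRA utility}\label{sec:crra}

Now $x_0^j>0$ and $\pi^j$ is the fraction of wealth held in the stock, so $\dx X_t^j=X^j_t\pi^j_t\,\dx S_t/S_t$. Let $U_i(x)=x^{1-1/\delta_i}/(1-1/\delta_i)$ for $\delta_i\ne1$, and $U_i=\ln$ for $\delta_i=1$. Agent $i$ maximizes
\begin{equation}\label{eq:crra}
J_i=\E\,U_i\big(e^{Y^i_T}\big),\qquad\text{where}\quad Y^i=\ln X^i-\frac{\theta_i}{n}\sum_{j\ne i}\ln X^j .
\end{equation}
If $2\alpha<n\sigma^2$, every strategy in $\A$ is admissible. By \eqref{eq:standing}, this is the case as soon as one agent has $\delta_j\ge1$. If $2\alpha\ge n\sigma^2$, we require $\exp((1-1/\delta_i)Y^i)$ to be of class (D), which again holds for bounded strategies. Constant Nash equilibria are defined as before. The following result is \cite[Theorem 5.1]{BG}.

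\begin{theorem}\label{thm:crra}
Assume \eqref{eq:standing} and that
\[
d_i=(n+\theta_i)(n\sigma^2-\delta_i\alpha)-n\theta_i\delta_i\sigma^2\ne0,\qquad i=1,\dots,n.
\]
Put
\[
a_i=\frac{n^2\delta_i\mu}{d_i},\qquad b_i=\frac{(n-\theta_i)\alpha\delta_i-n\theta_i(\delta_i-1)\sigma^2}{d_i}.
\]
If $\sum_jb_j\ne1$, the game \eqref{eq:crra} has exactly one constant Nash equilibrium, given by \eqref{eq:formula} with these coefficients.
\end{theorem}

\begin{proof}
Keep the notation \eqref{eq:notation}. Taking logarithms of the wealth processes adds to the right-hand side of \eqref{eq:dY} the term
\[
-\frac{\sigma^2}{2}\Big((p_i+h_t)^2-\frac{\theta_i}{n}\sum_{j\ne i}p_j^2\Big)\dx t .
\]
So $Y^i$ again has the form \eqref{eq:form}, with $\varphi=\varphi_i$, $\nu=m+\alpha\varphi_i/n-\sigma^2p_i$ and $c=2\alpha/(n\sigma^2)-1$. Up to an additive constant, $U_i(e^y)$ equals $u_r(y)$ with $r=1/\delta_i-1$, also for $\delta_i=1$. Once more, $c<r$ is \eqref{eq:standing}. By Lemma \ref{lem}, $p$ is an equilibrium if and only if $\nu=r\sigma^2\varphi$ for each agent. After multiplication by $n^2\delta_i$, this condition becomes
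\[
n^2\delta_i\mu+n\delta_i\alpha q=(n\sigma^2-\delta_i\alpha)\big((n+\theta_i)p_i-\theta_iq\big)+n\theta_i\delta_i\sigma^2(q-p_i).
\]
The coefficient of $p_i$ is $d_i$, and dividing by it gives \eqref{eq:linear}. As before, the only solution is \eqref{eq:formula}.
\end{proof}

\begin{remark}
For $2\alpha\ge n\sigma^2$ we have $c\ge0$. Proposition \ref{prop:doubling} then shows that no constant equilibrium exists if all of $\A$ is allowed. Thus the restriction on strategies is again imposed only where some restriction is necessary.
\end{remark}

\section{Conclusion}

Both equilibrium theorems of \cite{BG} follow from the inequality $u_r\le u_c$ for $c<r$, where $r$ describes the agent's risk aversion and $c$ the quadratic drift caused by her deviation. Constant deviations force one linear equation per agent, and the inequality shows that these equations also exclude profitable dynamic deviations. The sign of $c$ decides whether doubling strategies have to be ruled out.

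\end{document}
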